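# The limits of sure screening for single-index hazard rate models under independent censoring

Claude

*Autonomous unpublished manuscript*

**Summary**

When features are independent and censoring is random, marginal screening of survival data retains every feature whose coefficient exceeds $n^{-\kappa}$, for any $\kappa<1/2$ and however many such features there are. Survival analysis usually assumes only that censoring is independent of survival given the features. We determine what remains possible under this assumption, for single-index hazard rate models with Gaussian features and an unknown monotone Lipschitz link. With $s$ relevant features among $p$, the smallest coefficient that can be reliably retained has polynomial order $(\log p/n)^{1/2}+s/n$. For polynomial-time procedures, $s/n$ must be replaced by $(s/n)^{1/2}$, provided that the continuous learning with errors problem is hard. Without a sparsity assumption, the critical exponent $1/2$ thus falls to $1/3$, and to $1/4$ in polynomial time. We give procedures attaining both limits, the second in linear time. The lower bounds show that independent censoring can imitate dependent censoring.

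## 1. Introduction

A screening method reduces a very large set of features to a short list which should contain all the relevant ones. Fan and Lv (2008) formalized this requirement as the sure independence screening (SIS) property. Gorst-Rasmussen and Scheike (2013) established it for survival data in single-index hazard rate models, using their 'Feature Aberration at Survival Times' (FAST) statistic. Their theorem permits signals of order $n^{-\kappa}$ for any $\kappa<1/2$ and places no separate restriction on the number of relevant features. It does require that censoring not depend on the relevant features. They showed that unrestricted censoring confounds the FAST statistic, suggested that some such restriction is necessary, and left its precise impact open.

Many survival screening methods are now available. They are based on marginal or conditional Cox models (Zhao and Li, 2012; Hong et al., 2018) or on ranks (Song et al., 2014; Chen et al., 2026). Xu et al. (2020) designed a Gehan-type method for feature-dependent censoring. This literature gives sufficient conditions for particular statistics to succeed. It does not tell us whether the difficulty found by Gorst-Rasmussen and Scheike belongs to their statistic or to the problem. Without censoring, the support of a Gaussian single-index model can be recovered efficiently from order $s\log p$ observations under suitable conditions (Neykov et al., 2016), so one might hope that a better statistic removes the difficulty.

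In this paper we show that no statistic does, and we find the exact exponents at which screening becomes impossible. There are two of them. One applies to all procedures, and a more restrictive one applies to procedures running in polynomial time. Both obstructions occur with independent Gaussian features and with censoring that is asymptotically random.

The statistical limit resembles the cost of an unknown design in high-dimensional inference (Cai and Guo, 2017), although it holds here when the design distribution is known. Computational barriers have previously been found for variable selection with dependent features (Gao and Aragam, 2025) and for data missing not at random (Verchand et al., 2026; Diakonikolas et al., 2026). The present barrier requires neither dependent features nor informative censoring.

## 2. The matched FAST statistic and its motivation

Let $T$ be a survival time, $C$ a censoring time and $Z\in\mathbb R^p$ a feature vector. On the time window $[0,1]$ we observe $n$ independent copies of $(N,Y,Z)$, where $N(t)=1(T\le t\wedge C)$ and $Y(t)=1(T\wedge C\ge t)$. The hazard rate of $T$ given $Z$ is
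$$\lambda(t,\alpha^\top Z),\qquad \|\alpha\|=1, \tag{1}$$
with an unknown link $\lambda$. Write $\Lambda(t,x)=\int_0^t\lambda(u,x)\,du$ and $\mathcal M=\{j:\alpha_j\ne0\}$. The FAST statistic is
$$n^{-1}\sum_{i=1}^n\int_0^1\{Z_i-\bar Z(t)\}\,dN_i(t), \tag{2}$$
where $\bar Z(t)$ is the average feature vector among subjects at risk.

For a sample of two subjects $i$ and $k$, the sum in (2) equals $D_{ik}G_{ik}/2$, where
$$D_{ik}=Z_i-Z_k,\qquad G_{ik}=\int_0^1(Y_k\,dN_i-Y_i\,dN_k)\in\{-1,0,1\}.$$
Thus $G_{ik}$ is the score of Gehan (1965). Put $x_i=\alpha^\top Z_i$ and $y_i(t)=E\{Y_i(t)\mid Z_i\}$. Under independent censoring,
$$\psi_{ik}:=E(G_{ik}\mid Z_i,Z_k)=\int_0^1y_i(t)y_k(t)\{\lambda(t,x_i)-\lambda(t,x_k)\}\,dt. \tag{3}$$
The weight $y_iy_k$ is nonincreasing. If $\Lambda(t,\cdot)$ is nondecreasing, censoring can therefore change the size of $\psi_{ik}$ but cannot reverse its sign (compare Gill, 1980).

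Given a trial direction $\beta$ and a block of $n_0$ subjects, with $n_0$ even, sort the subjects by $\beta^\top Z_i$, breaking ties by index. Pair the first with the second, the third with the fourth, and so on. The *matched FAST statistic* is
$$d(\beta)=\frac2{n_0}\sum_{\text{pairs }(i,k)}D_{ik}G_{ik}. \tag{4}$$
As in the differencing method of Yatchew (1997), matching removes the effect of $\beta^\top Z$ without estimating the link. What remains points from $\beta$ towards $\alpha$.

## 3. Screening under independent censoring

### 3.1 The general case

Fix $0<\kappa<1/2$, $0<\sigma\le2\kappa$ and $\xi>0$, and set
$$a=n^{-\kappa},\qquad s=\lfloor n^\sigma\rfloor .$$
Fix also a constant $L$ exceeding a sufficiently large absolute constant. Let $\mathcal P_{n,p}$ be the class of models (1) satisfying the following assumptions.

*Assumption 1.* The link is continuous, takes values in $[0,L]$ and is $L$-Lipschitz in $x$. Each $\Lambda(t,\cdot)$ is nondecreasing, and $\Lambda(1,x)-\Lambda(1,x')\ge(x-x')/L$ for $-1\le x'\le x\le1$.

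*Assumption 2.* $Z\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is unknown with eigenvalues in $[1/L,L]$.

*Assumption 3.* $C$ is independent of $T$ given $Z$, and $P(C\ge1\mid Z)\ge1/L$.

*Assumption 4.* $|\mathcal M|\le s$, and $|\alpha_j|\ge a$ for all $j\in\mathcal M$.

Censoring may depend on all features, without any model or smoothness. Since $\|\alpha\|=1$ forces $|\mathcal M|\le a^{-2}$, the choice $\sigma=2\kappa$ amounts to making no sparsity assumption.

A possibly randomized procedure $\widehat{\mathcal M}$ has the *SIS property at* $(\kappa,\sigma,\xi)$ if
$$\inf_{n^2\le p\le\exp(n^\xi)}\ \inf_{P\in\mathcal P_{n,p}}P\big(\mathcal M\subseteq\widehat{\mathcal M},\ |\widehat{\mathcal M}|\le n\big)\to1. \tag{5}$$
It may depend on $\kappa,\sigma,\xi$ and $L$. Polynomial time means polynomial in $n$ and $p$.

The computational lower bound uses the continuous learning with errors (CLWE) problem. In dimension $\ell$ and at noise level $\tau$, one receives independent pairs $(X_i,u_i)$ with $X_i\sim\mathcal N(0,I_\ell)$. The task is to decide whether the $u_i$ are uniform on $[0,2\pi)$ and independent of the $X_i$, or whether
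$$u_i=(8\pi\ell)^{1/2}v^\top X_i+e_i\pmod{2\pi},\qquad e_i\sim\mathcal N(0,2\pi\tau^2),$$
for a hidden, uniformly distributed unit vector $v$.

*CLWE hypothesis.* For no constant $c>0$ does a randomized polynomial-time algorithm solve this problem at $\tau=\ell^{-c}$ with error probabilities tending to zero.

Bruna et al. (2021) proved that such an algorithm would yield a polynomial-time quantum algorithm approximating the lattice problems GapSVP and SIVP within polynomial factors in the worst case. In their normalization, our frequency is $\gamma=2\sqrt\ell$. As is customary, real numbers are handled to polynomial precision and rounding is suppressed from the notation.

The following is the main result. All proofs are in the appendix.

**Theorem 1.**

1. *If $2\kappa+\xi<1$ and $\kappa+\sigma<1$, some procedure has the SIS property.*
2. *If $2\kappa+\xi>1$ or $\kappa+\sigma>1$, no procedure has the SIS property.*
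3. *If $2\kappa+\xi<1$ and $2\kappa+\sigma<1$, a procedure using $O(np)$ operations has the SIS property.*
4. *If $2\kappa+\sigma>1$ and the CLWE hypothesis holds, no polynomial-time procedure has the SIS property, even for $p=n^2$.*

*Parts 2 and 4 remain true when it is known that $\Sigma=I$.*

When $\Sigma=I$, the bound $|\alpha_j|\ge n^{-\kappa}$ is the covariance condition of Gorst-Rasmussen and Scheike (2013). If censoring is also random, marginal screening succeeds throughout $2\kappa+\xi<1$, whatever the value of $\sigma$; see the remark after Lemma 4. For independent features and $\log p=n^{o(1)}$, the comparison is as follows, up to factors $n^{o(1)}$.

| Censoring | Procedures | Critical coefficient size | Critical $\kappa$ when $\sigma=2\kappa$ |
|---|---|---|---|
| Random | All, or linear time | $n^{-1/2}$ | $1/2$ |
| Independent given $Z$ | All | $n^{-1/2}+s/n$ | $1/3$ |
| Independent given $Z$ | Polynomial time, under CLWE | $(s/n)^{1/2}$ | $1/4$ |

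Equivalently, retaining $s$ features of comparable strength takes about $s$, $s^{3/2}$ and $s^2$ observations in the three cases.

### 3.2 The special case of independent features

The lower bounds persist for smooth links and nearly random censoring. Let $\nu\ge1$ be an integer. Write $\mathcal P_n^{\nu,\varepsilon}$ for the models in $\mathcal P_{n,n^2}$ such that:

- $\Sigma=I$;
- the first $\nu$ derivatives of $\lambda$ in $x$ are bounded by a sufficiently large constant depending only on $\nu$;
- the conditional law of $C$ given $Z$ is always within total variation distance $n^{-\varepsilon}$ of a fixed law.

**Theorem 2.** *Let $\pi_n$ be the infimum of $P(\mathcal M\subseteq\widehat{\mathcal M},|\widehat{\mathcal M}|\le n)$ over $\mathcal P_n^{\nu,\varepsilon}$. For sufficiently small $\varepsilon=\varepsilon(\kappa,\sigma,\nu)>0$:*

*(i) if $\kappa>(\nu+1)(1-\sigma)/2$, then $\pi_n\to0$ for every procedure;*

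*(ii) if $\kappa>\nu(1-\sigma)/2$ and the CLWE hypothesis holds, then no polynomial-time procedure has $\pi_n\to1$.*

Taking $\sigma=2\kappa$ shows that no finite degree of smoothness restores the full range $\kappa<1/2$.

The models used in the proof are as follows. Let $m=\lfloor s/16\rfloor$. Draw $\zeta\sim\mathcal N\{0,I_m/(9n)\}$ and, independently, $J$ uniformly from $\{m+1,\dots,p\}$. Set
$$b_j=m^{-1/2}+\zeta_j\ \ (j\le m),\qquad b_J=2a,\qquad b_j=0\text{ otherwise},$$
and let $\alpha=b/\|b\|$. For a small number $\rho$, chosen in the appendix, put
$$h=4a\log n/\rho,\qquad\omega=(2h)^{-1/\nu}. \tag{6}$$
Let $\Psi$ be the $\mathcal N(0,2)$ distribution function, and let $\chi(z)$ be $z/\log n$ truncated to $[-1,1]$. Given $Z\sim\mathcal N(0,I_p)$ and a phase $U$, draw independent binary variables $H$ and $R$ with
$$P(H=1\mid Z,U)=\Psi(b^\top Z+h\cos U),\qquad P(R=1\mid Z,U)=\tfrac12\{1-\rho\chi(Z_J)\cos U\}. \tag{7}$$
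The survival time has hazard $1+H(2t-1)_+$. The censoring time is $1$ if $R=1$, and is an independent uniform variable on $(0,1/2)$ if $R=0$.

In the *index model*, $U=\omega b^\top Z$. This is a single-index hazard rate model with independent censoring. In the *frailty model*, $U$ is an unobserved uniform phase independent of $Z$, so censoring is dependent. In the latter model, $h\cos U$ has conditional mean $-2aZ_J$ among subjects with $R=1$, apart from the truncation in $\chi$. This cancels the effect of feature $J$, an instance of the nonidentifiability described by Tsiatis (1975).

The proof shows that the two models cannot be told apart. Heuristically, the data locate $b$ only to accuracy $(s/n)^{1/2}$, so the phases look uniform once $\omega\gg(n/s)^{1/2}$. Exploiting the oscillation to do better is a CLWE problem, and it is statistically impossible when $n\rho^2\ll s$.

Perturbing a regression function and a selection probability together is a classical device (Robins and Ritov, 1997; Robins et al., 2009). Song et al. (2021) used CLWE to show that periodic links are hard to learn. Here the link is monotone, so the survival times reveal the hidden vector almost exactly. We simulate them by splitting a Gaussian posterior, adapting an idea from lattice cryptography (Brakerski and Döttling, 2020; Kim et al., 2023).

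## 4. Attaining the limits – iterated FAST screening

### 4.1 Matching

The first procedure alternates between matching and thresholding. It is related to the Isotron of Kalai and Sastry (2009) and the sparse variant of Dai et al. (2022), with matching in place of isotonic regression.

**Algorithm 1.** Set $r_n=\lceil\log^3n\rceil$, $\eta=1/\log n$ and $\theta=(\log n)^3(\log p/n)^{1/2}$. Form $r_n$ disjoint blocks of size $n_0=2\lfloor n/(4r_n)\rfloor$ from the first half of the sample. Start from $\beta=0$, and for each block do the following.

1. Compute $\beta+\eta\,d(\beta)$, and set to zero all entries of absolute value at most $\theta$. Call the result $v$.
2. Replace $\beta$ by $v/\|v\|$, or by $0$ if $v=0$.

Return the final vector $\hat\beta$ and its support $A$.

**Theorem 3.** *Suppose that $2\kappa+\xi<1$. Algorithm 1 uses $O(np)$ operations. For a constant $C_L$ depending only on $L$, with probability tending to one uniformly as in (5),*
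$$\|\hat\beta-\alpha\|\le C_L(\log n)^3(s/n)^{1/2},\qquad|A\setminus\mathcal M|\le C_Ls/\log p .$$
*If also $2\kappa+\sigma<1$, then $\mathcal M\subseteq A$ on this event for large $n$.*

The algorithm needs no knowledge of $\kappa$, $\sigma$ or $L$.

### 4.2 Balancing

When $2\kappa+\sigma>1$, the set $A$ may miss relevant features. To recover them, we reweight each risk set to resemble the whole block, simultaneously for all plausible indices and links. This is a counting process version of minimax balancing (Athey et al., 2018; Hirshberg and Wager, 2021). It is followed by a selection step of Dantzig type (Candès and Tao, 2007).

Let $e_n=(\log n)^4(s/n)^{1/2}$ and $W=Le^L$. Let $\mathcal A$ consist of the unit vectors that satisfy Assumption 4 and lie within distance $e_n$ of $\hat\beta$. Let $\mathcal F$ consist of the $L$-Lipschitz functions from $\mathbb R$ to $[0,L]$.

**Algorithm 2.** Run Algorithm 1 and set $B=A$ and $k=s$. While $k\ge1$, take a new block of $n_1=\lfloor n/(2+2\log_2n)\rfloor$ subjects from the second half of the sample, with feature matrix $\mathbf Z$, and do the following.

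1. (*Adjustment*). For $j\notin B$, let $z_j\in\mathbb R^{n_1}$ be the residual from projecting column $j$ of $\mathbf Z$ on the columns in $B$.
2. (*Balancing*). At each time $t$, choose $w(t)\in[0,W]^{n_1}$ to minimize
$$I_t(w)=\max_{j\notin B}\ \sup_{\tilde\alpha\in\mathcal A,\,f\in\mathcal F}\Big|\sum_iz_{ij}\{w_iY_i(t)-1\}f(\tilde\alpha^\top Z_i)\Big|. \tag{8}$$
Put $V_i=\int_0^1w_i(t)\,dN_i(t)$.
3. (*Recruitment*). Among vectors $\gamma$ with at most $k$ nonzero entries, all outside $B$, minimize $\max_{j\notin B}|z_j^\top(V-\mathbf Z\gamma)|$. Add the support of the minimizer to $B$ and replace $k$ by $\lfloor k/2\rfloor$.

Return $B$.

Minimizers are selected by a fixed measurable rule. The weights depend on the outcomes in the block only through the current risk set, so they are predictable.

**Theorem 4.** *If $2\kappa+\xi<1$ and $\kappa+\sigma<1$, then Algorithm 2 returns a set containing $\mathcal M$ and of size at most $4s$, with probability tending to one uniformly as in (5).*

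## 5. Discussion

Restrictions on censoring are indeed necessary for a screening theorem that covers every $\kappa<1/2$ without a sparsity assumption. Under independent censoring alone, the number of relevant features matters. For $(1-\sigma)/2<\kappa<1-\sigma$ and $p=n^2$, the data contain enough information for screening, but under the CLWE hypothesis it cannot be extracted efficiently. This conclusion covers penalized regression and doubly robust methods as well as marginal statistics. Conversely, no polynomial-time method improves on the exponents of Algorithm 1, whose cost is of the same order as that of the FAST statistic.

The results have several limitations. They concern exponents, and neither boundary cases nor logarithmic factors are settled. The upper bounds assume Gaussian features and bounded hazards. For $\nu>1$ we do not know whether Theorem 2 is sharp. Finally, in (7) the censoring occurs before the features begin to act. Effects known to be strong from time zero, combined with a bounded censoring hazard, might permit better rates.

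## Appendix: proofs

Throughout, $n$ is large, and $c,C$ in inequalities denote positive constants depending at most on $L$. We write $x\lesssim y$ for $x\le C(\log n)^Cy$. Besides the usual sub-Gaussian, Bernstein and Gaussian concentration inequalities, we use three standard facts.

**A.** If $s\log p=o(n_1)$, then with probability $1-O(1/n)$ we have $cn_1\|v\|^2\le\|\mathbf Zv\|^2\le Cn_1\|v\|^2$ for all $v$ with at most $6s$ nonzero entries. This follows from Gaussian singular value bounds (Vershynin, 2018) and a union bound.

**B.** Let $F_1,\dots,F_K$ be functions of independent variables, each with bounded differences whose squares sum to at most $v$. Then $E\max_lF_l\le\max_lEF_l+(v\log K/2)^{1/2}$ (Boucheron et al., 2013).

**C.** A martingale starting at zero, with jumps bounded by $K$ and predictable variation at most $v$, exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2v+2Kx)\}$ (van de Geer, 1995).

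### Lower bounds

Take $\rho=n^{-(1-\sigma)/2-\varepsilon}$ in case (i) of Theorem 2 and $\rho=n^{-\varepsilon}$ in case (ii). For sufficiently small $\varepsilon\in(0,\sigma)$,
$$h\le\rho\le\tfrac14,\qquad\omega^2m/n\ge n^\varepsilon,\qquad n\rho^2h^4\to0, \tag{9}$$
and in case (i) also $n\rho^2=o(m)$. The first two relations follow by substituting (6) and using the assumed inequality for $\kappa$. For the third, recall that $\sigma\le2\kappa$.

- In case (i), $\kappa+\sigma>1$ and hence $\kappa>1/3$. Thus $4\kappa+\sigma>2$, while $n\rho^2h^4=n^{2-4\kappa-\sigma+2\varepsilon+o(1)}$.
- In case (ii), $\kappa>1/4$, while $n\rho^2h^4=n^{1-4\kappa+2\varepsilon+o(1)}$.

Let $P_q$ be the law of the observed survival data when $C=1$ and $P(H=1)=q$. The densities of $P_0$ and $P_1$ have a ratio between $e^{-1/4}$ and $2$. Therefore
$$\mathrm{KL}(P_q,P_{q'})\le\chi^2(P_q,P_{q'})\le C(q-q')^2. \tag{10}$$

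**Lemma 1.** *In the frailty model, averaged over $(\zeta,J)$, every procedure satisfies $P(J\in\widehat{\mathcal M},|\widehat{\mathcal M}|\le n)\to0$.*

*Proof.* Write $b^\top Z=x+y$ with $y=2aZ_J$, so that $x$ involves only the first $m$ features. We have $P(R=1\mid Z)=1/2$. When $R=0$, the observed data do not depend on $H$. When $R=1$, their conditional law is $P_q$ with
$$q=E_U\big[\{1-\rho\chi(Z_J)\cos U\}\Psi(x+y+h\cos U)\big].$$
Put $q_0=E_U\Psi(x+h\cos U)$. If $|Z_J|\le\log n$, then (6) gives $y=\rho h\chi(Z_J)/2$. Since $\Psi''$ is bounded, $E\cos U=0$ and $E\cos^2U=1/2$,
$$E_U\Psi(x+y+h\cos U)=q_0+y\Psi'(x)+O(\rho h^2),$$
$$\rho\chi(Z_J)E_U\{\cos U\,\Psi(x+y+h\cos U)\}=y\Psi'(x)+O(\rho h^2).$$
Hence $|q-q_0|\le C\rho h^2$.

By (10) and Pinsker's inequality, replacing $q$ by $q_0$ for all subjects changes the joint law in total variation by at most
$$C(n\rho^2h^4)^{1/2}+nP(|Z_J|>\log n)=o(1).$$
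After the replacement the data are independent of $J$, so the probability in question is at most $n/(p-m)$. ∎

We compare the index and frailty models through an auxiliary problem. For a phase $u$, let $Q_u$ be the law of an independent pair $(\phi,O)$, where $\phi$ has density $\{1+2\rho\cos(\phi-u)\}/(2\pi)$ on the circle and $O\sim\mathcal N\{h(\cos u,\sin u)^\top,I_2\}$. Rotating both $\phi$ and $O$ by an angle $\vartheta$ turns $Q_u$ into $Q_{u+\vartheta}$.

In the *phase problem* one observes $(X_i,\phi_i,O_i)$ for $i\le n$. The $X_i$ are independent $\mathcal N(0,I_m)$ vectors, and the pairs $(\phi_i,O_i)\sim Q_{u_i}$ are conditionally independent. Under the *null law*, the $u_i$ are independent uniform phases, independent of the $X_i$. Under the *planted law*, $u_i=v^\top X_i$ for a single hidden $v\sim\mathcal N\{0,\omega^2I_m/(18n)\}$, independent of the $X_i$.

**Lemma 2.** *A randomized polynomial-time map converts an instance of the phase problem into an index $J$ and a survival data set. Up to total variation error $o(1)$, it sends the planted law to the index model and the null law to the frailty model, both averaged over $(\zeta,J)$.*

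*Proof.* Let $\mathbf X$ have rows $X_i^\top$. Outside an event of probability at most $e^{-n/2}$, its operator norm is at most $3\sqrt n$. Then
$$\Gamma:=(9nI+\mathbf X^\top\mathbf X)^{-1}\succeq I/(18n).$$
On the exceptional event the output is arbitrary. Otherwise draw $J$, extend each $X_i$ to $Z_i\in\mathbb R^p$ with independent standard Gaussian coordinates, and draw successively
$$y\sim\mathcal N\{0,\ I+\mathbf X\mathbf X^\top/(9n)\},\qquad\zeta'\sim\mathcal N\{\Gamma\mathbf X^\top y,\ \Gamma-I/(18n)\}.$$
Put $t_i=m^{-1/2}\sum_{j\le m}Z_{ij}+2aZ_{iJ}$. Rotate $(\phi_i,O_i)$ by $\vartheta_i=\omega(t_i+X_i^\top\zeta')$, obtaining $(\phi_i',O_i')$. Set
$$H_i=1(t_i+y_i+O'_{i1}>0),\qquad R_i\sim\text{Bernoulli}\big[\tfrac12\{1-\chi(Z_{iJ})\cos\phi_i'\}\big].$$
Generate $T_i$ and $C_i$ from $H_i$ and $R_i$ as in Section 3.2.

Under the planted law, define $\zeta=\zeta'+v/\omega$. Given $(\mathbf X,y)$, this has law $\mathcal N(\Gamma\mathbf X^\top y,\Gamma)$. That is the posterior law in the linear model
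$$y=\mathbf X\zeta+\epsilon,\qquad\zeta\sim\mathcal N\{0,I/(9n)\},\qquad\epsilon\sim\mathcal N(0,I_n), \tag{11}$$
with $\mathbf X,\zeta,\epsilon$ independent. We drew $y$ from its conditional law given $\mathbf X$ in the same model, so $(\mathbf X,\zeta,y)$ has the joint law (11).

It follows that $t_i+y_i=b^\top Z_i+\epsilon_i$ and $u_i+\vartheta_i=\omega b^\top Z_i$. Given the features, $J$, $y$, $\zeta'$ and $v$, the rotated pairs are independent with laws $Q_{\omega b^\top Z_i}$. These laws depend only on $b$ and the features. Hence, given $b$ and the features, all the variables $\epsilon_i,\phi_i',O_i'$ are independent. Under $Q_u$ we have $E\cos\phi=\rho\cos u$ and $O_1\sim\mathcal N(h\cos u,1)$. This gives (7) with $U=\omega b^\top Z$.

Under the null law, the phases $u_i+\vartheta_i$ are independent and uniform, and independent of the features, $J$ and $y$. Representing $y$ as in (11) gives (7) with uniform $U$. ∎

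**Lemma 3.** *In case (i), the planted and null laws have total variation distance tending to zero. In case (ii), a polynomial-time test between them with vanishing errors would refute the CLWE hypothesis.*

*Proof.* Let $q_u$ be the density of $Q_u$ and $\bar q$ its average over $u$. By rotation invariance,
$$\int q_uq_{u'}/\bar q=1+K(u-u')$$
for a function $K$ with mean zero on the circle. The Cauchy–Schwarz inequality gives $|K|\le K(0)$. By convexity of the $\chi^2$ divergence and (9),
$$K(0)\le\sup_u\chi^2(Q_0,Q_u)\le(1+32\rho^2)e^{4h^2}-1\le C\rho^2.$$
The second moment of the likelihood ratio of the planted to the null law is
$$E_{v,v'}\big[1+E_XK\{(v-v')^\top X\}\big]^n,$$
where $v'$ is an independent copy of $v$.

Put $r=\|v-v'\|$. Modulo $2\pi$, the variable $(v-v')^\top X$ has density $(1+2\sum_{l\ge1}e^{-l^2r^2/2}\cos lu)/(2\pi)$. Hence $|E_XK|\le Ce^{-r^2/2}$ when $r\ge1$. The variable $9nr^2/\omega^2$ is chi-squared with $m$ degrees of freedom, so it exceeds $m/2$ except with probability at most $e^{-m/16}$. By (9), the second moment is at most
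$$\exp\{Cn\exp(-n^\varepsilon/36)\}+\exp(-m/16+Cn\rho^2).$$
This tends to one in case (i), proving the first assertion.

For the second, fix an integer $k>2/\varepsilon$. Take $n=\ell^k$ CLWE samples at noise level $\tau=n^{-2}$. Then $\ell\le n^{\varepsilon/2}$ and $\ell<m$. Draw $r$ distributed as the norm of an $\mathcal N\{0,\omega^2I_m/(18n)\}$ vector. By (9), $r^2>8\pi\ell$ with probability tending to one.

Append $m-\ell$ independent standard Gaussian coordinates to each $X_i$, and add $(r^2-8\pi\ell)^{1/2}X_{i,\ell+1}$ to $u_i$. Apply a common, uniformly random orthogonal transformation to the $X_i$. Finally draw $(\phi_i,O_i)\sim Q_{u_i}$.

Uniform phases yield the null law. In the other case the hidden vector has norm $r$ and a uniform direction, independently of the transformed $X_i$. This is the planted law apart from the phase errors $e_i$. The total variation distance between $Q_u$ and $Q_{u+e}$ is at most $C|e|$, so these errors change the law by $O(n\tau)=o(1)$. A test for the phase problem therefore solves CLWE in time polynomial in $\ell$. ∎

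*Proof of Theorem 2.* We first check that the index model belongs to $\mathcal P_n^{\nu,\varepsilon}$ with probability tending to one over $\zeta$. Since $\sigma<1$, with such probability $\max_j|\zeta_j|\le m^{-1/2}/2$ and $1/2\le\|b\|\le2$. As $m^{-1/2}\ge4a$, Assumption 4 holds. Given $b^\top Z=x$, the hazard is
$$1+(2t-1)_+\frac{q\,c_t}{1-q+q\,c_t},\qquad q=\Psi(x+h\cos\omega x),\qquad c_t=e^{-(2t-1)_+^2/4}.$$
It is smooth in $q\in[0,1]$, with derivative between $c(2t-1)_+$ and $C$. By (6), $h\omega^l\le1/2$ for $1\le l\le\nu$. In particular, the derivative of $x+h\cos\omega x$ lies in $[1/2,3/2]$. This gives Assumption 1 and the required smoothness. The conditions on censoring follow from (7) and $\rho\le n^{-\varepsilon}$.

Given a screening procedure, apply it to the output of Lemma 2, and declare the instance planted if $J\in\widehat{\mathcal M}$ and $|\widehat{\mathcal M}|\le n$. Under the null law this has probability $o(1)$, by Lemma 1. Under the planted law it has probability at least $\pi_n-o(1)$, because $J\in\mathcal M$. Both assertions now follow from Lemma 3. ∎

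### Upper bounds

Write $\sin(v)$ for the sine of the angle between $v$ and $\alpha$, with $\sin(0)=1$ for the zero vector. Put $g=(\log n/n_0)^{1/2}$.

**Lemma 4.** *Let $\beta$ be a fixed unit vector or zero, and let $\delta$ be the conditional mean of $d(\beta)$ given all the values $\beta^\top Z_i$. With probability $1-O(1/n)$,*
$$\alpha^\top\delta\ge c\sin^2(\beta),\qquad\|\delta\|\le C\{\sin(\beta)+g\},\qquad|\beta^\top\delta|\le Cg^2, \tag{12}$$
$$\|d(\beta)-\delta\|_\infty\le C(\log p/n_0)^{1/2},\qquad\|\{d(\beta)-\delta\}_{\mathcal M}\|\le Cs^{1/2}g. \tag{13}$$

*Proof.* By (3), $|\psi_{ik}|\le L|x_i-x_k|$. If $x_i\ge x_k$, integration by parts in (3) gives
$$\psi_{ik}\ge y_i(1)y_k(1)\{\Lambda(1,x_i)-\Lambda(1,x_k)\}.$$
Since $y_i(1)\ge1/W$, we obtain in all cases
$$(x_i-x_k)\psi_{ik}\ge c(x_i-x_k)^2\,1(|x_i|\le1,|x_k|\le1). \tag{14}$$

Put $t_i=\beta^\top Z_i$ and $b=\Sigma\beta/(\beta^\top\Sigma\beta)$, with $b=0$ if $\beta=0$. Then $\|b\|\le L^2$. The vectors $Z_i^\circ=Z_i-bt_i$ are independent centred Gaussians, independent of all the $t_i$, with covariance at most $\Sigma$. The variance of $\alpha^\top Z_i^\circ$ is $\min_u(\alpha-u\beta)^\top\Sigma(\alpha-u\beta)$, which lies between $\sin^2(\beta)/L$ and $L\sin^2(\beta)$.

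With probability $1-O(1/n)$, we have $\max_i|t_i|\le C(\log n)^{1/2}$, and at least $cn_0$ of the $t_i$ satisfy $|t_i|\le1/(2L^2)$. Condition on such values. The pairs are now fixed and independent. Since they consist of neighbours,
$$\sum_{\text{pairs}}\{|t_i-t_k|+|t_i-t_k|^2\}\le C\log n, \tag{15}$$
and a fixed positive fraction of them have $|t_i|,|t_k|\le1/(2L^2)$.

For such a pair, $x_i$ and $x_k$ have conditional means in $[-1/2,1/2]$. Restrict to the event that each lies within $1/(2\sqrt L)$ standard deviations of its mean. Both then lie in $[-1,1]$. By symmetry of the event, the expectation of $(x_i-x_k)^2$ over it is at least $c\sin^2(\beta)$. Together with (14), this proves the first bound in (12).

For any unit vector $v$, conditionally,
$$E(v^\top D_{ik})^2\le C\{1+(t_i-t_k)^2\},\qquad E\psi_{ik}^2\le C\{\sin^2(\beta)+(t_i-t_k)^2\}.$$
The Cauchy–Schwarz inequality and (15) give the second bound in (12). The third follows from $|\beta^\top D_{ik}G_{ik}|\le|t_i-t_k|$ and (15).

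Finally, each coordinate of $D_{ik}G_{ik}$ has sub-Gaussian norm at most $C(1+|t_i-t_k|)$. Union bounds over all coordinates and over $\mathcal M$ give (13). ∎

*Remark.* If $\Sigma=I$ and $C$ is independent of $(T,Z)$, then $\psi_{ik}$ depends only on $x_i$ and $x_k$. For $\beta=0$, the vector $\delta$ is therefore a multiple of $\alpha$, with factor at least $c$ by (12). By (13), thresholding $d(0)$ at $\theta$ recovers $\mathcal M$ whenever $2\kappa+\xi<1$.

**Lemma 5.** *Let $0<\epsilon<1$, and let $\gamma$ have support $\mathcal M$ with $\theta\le\epsilon\min_{j\in\mathcal M}|\gamma_j|$. Let $v$ be obtained by thresholding $u+e$ at $\theta$, where $\|e\|_\infty\le\epsilon\theta$. Then*
$$\|v-\gamma\|\le(1-\epsilon)^{-1}(\|u-\gamma\|+\|e_{\mathcal M}\|).$$

*Proof.* If $j\notin\mathcal M$ is retained, then $|e_j|\le\epsilon|v_j|$, so $|v_j|\le|u_j|/(1-\epsilon)$. If $j\in\mathcal M$ is removed, then $|u_j+e_j|\le\epsilon|\gamma_j|$, so $|\gamma_j|\le|u_j+e_j-\gamma_j|/(1-\epsilon)$. In the other two cases the error is zero or $|u_j+e_j-\gamma_j|$. Sum the squares and use the triangle inequality. ∎

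*Proof of Theorem 3.* Each block requires one sort and $O(n_0p)$ further operations, which gives the running time. Since the blocks are independent, Lemma 4 applies to each of them conditionally on the past. Assume that its conclusions hold in every round. This fails with probability $O(r_n/n)$.

In a given round put $u=\beta+\eta\delta$, and suppose that $\alpha^\top u>0$ and $\|u\|\ge c\eta$. With $t=\|u\|^2/\alpha^\top u$ we have $t\ge\|u\|$ and $\|u-t\alpha\|=t\sin(u)$. Apply Lemma 5 with $\gamma=t\alpha$, $e=\eta\{d(\beta)-\delta\}$ and $\epsilon=\eta^2$. Its conditions hold by (13) and because $\theta/a$ is polynomially small. We obtain
$$\sin(v)\le\|v-t\alpha\|/t\le(1-\eta^2)^{-1}\{\sin(u)+Cs^{1/2}g\}. \tag{16}$$
If the right side is below one, then also $\alpha^\top v>0$.

In the first round, (12) gives $\alpha^\top u\ge c\eta$ and $\|u\|\le C\eta$. By (16), the next iterate satisfies
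$$\alpha^\top\beta>0,\qquad\sin(\beta)\le1-c_0 \tag{17}$$
for a constant $c_0>0$.

In any later round starting from (17), the bounds (12) give $\alpha^\top u>0$ and
$$(\alpha^\top u)^2\ge1-(1-c\eta)\sin^2(\beta),\qquad1-Cg^2\le\|u\|^2\le1+C\eta^2\sin^2(\beta)+Cg^2.$$
Hence $\sin(u)\le(1-c\eta)\sin(\beta)+Cg$, with a smaller $c$. The right side of (16) is then at most
$$(1-c\eta/2)\sin(\beta)+Cs^{1/2}g.$$
Since $s^{1/2}g=o(\eta)$, condition (17) persists. In the last round, the right side of (16) is at most
$$Ce^{-c\eta r_n/2}+Cs^{1/2}g/\eta\le C(\log n)^3(s/n)^{1/2}.$$

The angle is acute, so this bounds $\|\hat\beta-\alpha\|$ up to a constant. It also bounds $\|v-t\alpha\|$ up to a constant, because $t\le C$. Every index in $A\setminus\mathcal M$ contributes at least $\theta^2$ to $\|v-t\alpha\|^2$, so $|A\setminus\mathcal M|\le Cs/\log p$. If $2\kappa+\sigma<1$, then $\|\hat\beta-\alpha\|<a$, which implies $\mathcal M\subseteq A$. ∎

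For Algorithm 2, put $\Delta_n=s+(n\log p)^{1/2}$ and $\mu=E\,\partial_x\Lambda(1,\alpha^\top Z)$. Assumptions 1 and 2 give $c\le\mu\le L$.

**Lemma 6.** *Suppose that $2\kappa+\xi<1$. Condition on the data preceding a round of Algorithm 2, and suppose that $|A|\le2s$, $|B|\le4s$ and $\alpha\in\mathcal A$. With probability $1-O(\log^{-2}n)$,*
$$\max_{j\notin B}|z_j^\top(V-\mu\mathbf Z\alpha)|\lesssim\Delta_n .$$

*Proof.* Write $\lambda_i(t)=\lambda(t,\alpha^\top Z_i)$, and decompose
$$V_i-\mu\alpha^\top Z_i=r_i+M_i+\int_0^1\{w_i(t)Y_i(t)-1\}\lambda_i(t)\,dt, \tag{18}$$
where
$$r_i=\Lambda(1,\alpha^\top Z_i)-\mu\alpha^\top Z_i,\qquad M_i=\int_0^1w_i(dN_i-Y_i\lambda_i\,dt).$$
Since $\sigma+\xi<1$, fact A applies, and we work on its event. The further exceptional events have probability $O(1/n)$ until the final step.

Let $\Pi$ be the projection on the columns $\mathbf Z_B$. Let $\tilde z_j$ have entries $Z_{ij}-E(Z_{ij}\mid Z_{iB})$. These entries are independent Gaussians with variance at most $L$, independent of $\mathbf Z_B$, and $z_j=(I-\Pi)\tilde z_j$.

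Given $\mathbf Z_B$, the distance from $z_j$ to the cube $[-C(\log n)^{1/2},C(\log n)^{1/2}]^{n_1}$ is a 1-Lipschitz function of $\tilde z_j$. Its mean is at most one when $C$ is large. By Gaussian concentration we may therefore write, for all $j$ simultaneously,
$$z_j=z_j'+z_j'',\qquad\|z_j'\|_\infty\le C(\log n)^{1/2},\qquad\|z_j''\|\le C(\log p)^{1/2}, \tag{19}$$
where both parts are functions of $\mathbf Z$. The inner product of $z_j''$ with any vector whose entries are bounded by $C$ is $O(\Delta_n)$. We now treat the three terms of (18).

*The first term.* Gaussian integration by parts gives $E(Z_ir_i)=0$, and the $r_i$ are sub-Gaussian. By Bernstein's inequality,
$$\max_j|\tilde z_j^\top r|\le C(n\log p)^{1/2},\qquad\|\mathbf Z_B^\top r\|\le C(sn_1\log n)^{1/2}.$$
Fact A then gives $\|\Pi r\|\lesssim s^{1/2}$. A chi-squared bound gives $\max_j\|\Pi\tilde z_j\|^2\le C(s+\log p)$. Consequently
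$$|z_j^\top r|\le|\tilde z_j^\top r|+\|\Pi\tilde z_j\|\,\|\Pi r\|\lesssim\Delta_n .$$

*The second term.* Condition on $\mathbf Z$. The $M_i$ are bounded, so by (19) it suffices to consider $z_j'^\top M$. The weights are predictable and censoring is independent, so this is the terminal value of a martingale. Its jumps are $\lesssim1$ and its predictable variation is $\lesssim n$. Fact C and a union bound give $\max_j|z_j'^\top M|\lesssim(n\log p)^{1/2}$.

*The third term.* Since $\alpha\in\mathcal A$ and $\lambda(t,\cdot)\in\mathcal F$, its contribution is at most
$$\int_0^1I_t\{w(t)\}\,dt\le\int_0^1I_t\{w^*(t)\}\,dt,\qquad w_i^*(t)=1/y_i(t)\le W .$$
We show that $E[I_t\{w^*(t)\}\mid\mathbf Z]\lesssim\Delta_n$ uniformly in $t$. Given $\mathbf Z$, the variables $\epsilon_i=w_i^*(t)Y_i(t)-1$ are independent, centred and bounded by $W$. By (19), we may replace $z_j$ by $z_j'$ in (8).

Every member of $\mathcal A$ has at most $e_n^2/a^2$ nonzero entries outside $A$. This number is at most $s/\log p$, because $\log p/(na^2)$ is polynomially small. Hence $\mathcal A$ contains a $1/n$-net $\mathcal A_0$ with $\log|\mathcal A_0|\le Cs\log n$. By fact A and the Lipschitz condition, replacing $\mathcal A$ by $\mathcal A_0$ changes the supremum by $\lesssim1$.

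For vectors $x,x'\in\mathbb R^{n_1}$ of norm at most $C\sqrt n$, define
$$F_j(x,x')=\sup_{f\in\mathcal F}\Big|\sum_iz_{ij}'\epsilon_i\{f(x_i')-f(x_i)\}\Big|.$$
Use the identity $f(x_i')-f(x_i)=\int f'(u)\{1(x_i'>u)-1(x_i>u)\}\,du$, and bound the expected absolute value at each $u$ by the standard deviation. This gives
$$EF_j(x,x')\lesssim\int\big(\#\{i:|x_i|\vee|x_i'|\ge|u|\}\big)^{1/2}du\lesssim n^{1/2},$$
since the count is at most $\min(n,Cn/u^2)$ and vanishes for $u^2>Cn$. As a function of the $\epsilon_i$, the variable $F_j(x,x')$ has bounded differences whose squares sum to $\lesssim\|x-x'\|^2$.

For each $j$ and $\tilde\alpha\in\mathcal A_0$, the supremum over $f$ in (8), with $z_j'$ in place of $z_j$, is at most
$$L|z_j'^\top\epsilon|+F_j(0,\mathbf Z\hat\beta)+F_j(\mathbf Z\hat\beta,\mathbf Z\tilde\alpha).$$
By fact B, the expected maximum over $j$ of the first two terms is $\lesssim(n\log p)^{1/2}$. Fact A gives $\|\mathbf Z(\tilde\alpha-\hat\beta)\|^2\le Cne_n^2\lesssim s$. By fact B again, the expected maximum of the last term over $j$ and $\mathcal A_0$ is
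$$\lesssim n^{1/2}+\{s(s+\log p)\}^{1/2}\lesssim\Delta_n .$$
Integrating over $t$ and applying Markov's inequality with an extra factor $\log^2n$ completes the proof. ∎

*Proof of Theorem 4.* By Theorem 3, we may assume that $|A|\le2s$ and $\alpha\in\mathcal A$. The successive values of $k$ sum to at most $2s$, so $|B|\le4s$ throughout. There are $O(\log n)$ rounds. Hence the conclusions of Lemma 6 and fact A hold in all of them with probability tending to one.

We show by induction that $|\mathcal M\setminus B|\le k$. This is true initially. Suppose that it holds at the start of a round, and let $\gamma^*$ equal $\mu\alpha$ outside $B$ and zero on $B$. Then $\gamma^*$ is feasible in the recruitment step. Each $z_j$ is orthogonal to the columns in $B$, so Lemma 6 shows that the criterion at $\gamma^*$ is $\lesssim\Delta_n$.

Let $\hat\gamma$ be the minimizer and put $v=\hat\gamma-\gamma^*$. Then $v$ has at most $2k$ nonzero entries and $\max_j|z_j^\top\mathbf Zv|\lesssim\Delta_n$. The vector $(I-\Pi)\mathbf Zv$ equals $\mathbf Z\tilde v$ for some $\tilde v$ that agrees with $v$ outside $B$. By fact A,
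$$cn_1\|v\|^2\le\|(I-\Pi)\mathbf Zv\|^2=\sum_{j\notin B}v_jz_j^\top\mathbf Zv\lesssim k^{1/2}\|v\|\Delta_n .$$
Thus $\|v\|^2\lesssim k(\Delta_n/n)^2$.

Each relevant feature still missing after the round contributes at least $\mu^2a^2$ to $\|v\|^2$. The conditions $2\kappa+\xi<1$ and $\kappa+\sigma<1$ make $\Delta_n/(na)$ polynomially small. So at most $\lfloor k/2\rfloor$ features remain missing, which completes the induction. When $k$ reaches zero, $\mathcal M\subseteq B$. ∎

*Proof of Theorem 1.* Parts 1 and 3 follow from Theorems 4 and 3. Part 4, and part 2 when $\kappa+\sigma>1$, follow from Theorem 2 with $\nu=1$.

Suppose finally that $2\kappa+\xi>1$. Take $p=\lfloor\exp(n^\xi)\rfloor$, $\Sigma=I$ and $C\equiv1$. Let $J$ be uniform on $\{2,\dots,p\}$, and generate $T$ as in Section 3.2 with $P(H=1\mid Z)=\Psi(Z_1+2aZ_J)$. These models belong to $\mathcal P_{n,p}$.

By (10), each sample law has Kullback–Leibler divergence at most $Cna^2$ from the law with $P(H=1\mid Z)=\Psi(Z_1)$. Under the latter law, the event $\{J\in\widehat{\mathcal M},|\widehat{\mathcal M}|\le n\}$ has probability at most $n/(p-1)$. By the data processing inequality, its probability under the former laws, averaged over $J$, is at most
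$$\frac{Cna^2+\log2}{\log\{(p-1)/n\}},$$
which tends to zero. ∎
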